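# Minimum Cost Homomorphisms from Locally Semicomplete and Quasi-Transitive Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix a digraph $H$. In the problem MinHOM($H$) we are given a digraph $G$ and a cost for sending each vertex of $G$ to each vertex of $H$, and we seek a cheapest arc-preserving map from $G$ to $H$. Gupta, Gutin, Karimi, Kim and Rafiey classified this problem for locally semicomplete and quasi-transitive targets $H$. We place these restrictions on the input $G$ instead, and let $H$ be any digraph, with loops allowed. We prove dichotomies between polynomial time and NP-hardness for locally semicomplete, transitive and quasi-transitive inputs. Locally semicomplete inputs have the same classification as tournaments. For transitive inputs, the tractability criterion is that the bipartite graph associated with $H$ is a proper interval bigraph and that $H$ avoids two configurations on at most six vertices. This criterion also governs quasi-transitive inputs when $H$ is loopless. With loops, further conditions are needed.

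## 1 Introduction

Minimum cost homomorphisms arose from a question in repair logistics [12]. They generalize list homomorphisms as well as weighted problems such as maximum weight independent set.

A *homomorphism* from $G$ to $H$ is a map $f:V(G)\to V(H)$ that sends arcs to arcs. We call the vertices of $H$ *colours*. An instance of MinHOM($H$) is a digraph $G$ with a cost $c_i(u)$ for each vertex $u$ and colour $i$. The task is to minimize $\sum_u c_{f(u)}(u)$ over all homomorphisms, or to report that there is none.

The first classifications dealt with special targets, among them undirected graphs [10], semicomplete digraphs [11, 16] and reflexive digraphs [9]. Gupta, Gutin, Karimi, Kim and Rafiey [8] treated locally semicomplete and quasi-transitive targets. For unrestricted inputs the problem was later settled by Takhanov [20] and by Hell and Rafiey [13], and Kolmogorov and Živný [18] extended the dichotomy to conservative valued constraints.

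We ask what happens when the classes of [8] contain the *input*. The general theorems do not answer this, since their reductions leave these classes. Kolmogorov, Rolínek and Takhanov [17] showed that nothing is gained by restricting inputs to a class that has unbounded chromatic number and is closed under inverse homomorphisms, such as the acyclic digraphs. Our classes lack that closure property, and they do create new polynomial cases. Tournament inputs are close to the full constraint satisfaction problems of Feder and Hell [5], whose classification concerns feasibility and gives quasi-polynomial algorithms. To our knowledge, MinHOM has not previously been classified even for tournament inputs or for partially ordered inputs.

We need a few definitions. Write $a\to b$ if $ab$ is an arc, $a\leftrightarrow b$ if $a\to b$ and $b\to a$, and $a\Rightarrow b$ if $a\to b$ and $b\not\to a$. Two colours, possibly equal, are *near* if $a\leftrightarrow b$, and *far* otherwise.

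Let $R$ be a set of colours that induces a reflexive semicomplete subdigraph. A set $L\subseteq R$ is *pure* if there are no $a,b\in L$ and $c\in R$ with $a\Rightarrow c\Rightarrow b$. The vertices of the graph $\Gamma(R)$ are the ordered pairs $(a,b)$ of distinct near colours for which $\{a,b\}$ is pure. Two pairs $(a,b)$ and $(c,d)$ are adjacent if $a\leftrightarrow c$, $b\leftrightarrow d$, and at least one of the pairs $a,d$ and $b,c$ is far. We call $R$ *invertible* if some $(a,b)$ lies in the same component of $\Gamma(R)$ as $(b,a)$.

An *obstruction* in $H$ consists of colours $a,b,c,d,x,y$, not necessarily distinct, such that
$$\{a,b\}\to\{c,d\},\qquad a\to x\to c,\qquad b\to y\to d,\qquad a\not\to y,$$
and either (i) $y\not\to c$ and $y\not\to y$, or (ii) $x\not\to d$ and $x\to y$.

The bipartite graph $B(H)$ and twists are defined in Section 2. Our results are the following three dichotomies. In each of them $H$ may have loops.

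**Theorem 1.1** *If $H$ has no invertible set, then MinHOM($H$) is polynomial-time solvable for locally semicomplete inputs. Otherwise it is NP-hard, even for tournaments.*

**Theorem 1.2** *Suppose that $B(H)$ is a proper interval bigraph and $H$ has no obstruction. Then MinHOM($H$) is polynomial-time solvable for transitive inputs and, if $H$ is loopless, for quasi-transitive inputs. If either supposition fails, then it is NP-hard, even for transitive oriented graphs with no directed path on four vertices.*

**Theorem 1.3** *If $B(H)$ is a proper interval bigraph, and $H$ has no invertible set and no twist with a quasi-transitive body, then MinHOM($H$) is polynomial-time solvable for quasi-transitive inputs. Otherwise it is NP-hard for these inputs.*

The first two criteria are finite tests on $H$. The third refers to bodies of any size, and we do not reduce it to a finite list. An example at the end of the paper shows that it is stronger than the first two combined.

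Theorem 1.2 extends the acyclic quasi-transitive case of [8]. Indeed, when $H$ is a transitive oriented graph, an acyclic input may be replaced by its transitive closure. The digraphs $O_1,\dots,O_4$ of [8] are obstructions of type (i), with $(a,b,c,d,x,y)=(2,1,5,6,4,3)$.

The polynomial cases include targets that are NP-hard for general inputs. Theorem 1.2 covers the digraphs $H_1$ of [8]. It also covers the 2-cycle with one loop, which encodes maximum weight antichain. Theorem 1.1 covers every reflexive semicomplete digraph whose symmetric arcs form a cycle of length at least five.

Several ideas in the proofs have earlier sources. Graphs of pairs of colours are standard [13, 18, 20], and the comparison of the two sides of $B(H)$ comes from [8, 9]. Guessing representatives and purifying lists are techniques from matrix partitions [6, 7]. Lemma 3.5 is the halving argument of Yannakakis [21]. It gives only a quasi-polynomial bound, so we apply it to sets of constant size and then use the Sauer–Shelah lemma [19].

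Section 2 contains definitions and quoted results. The algorithms are in Section 3 and the hardness proofs are in Section 4.

## 2 Further Terminology and Notation

Inputs have no loops, and we put $n=|V(G)|$ and $h=|V(H)|$. Costs are rational. We also allow the cost $\infty$, which amounts to giving each vertex a *list* of permitted colours and can be simulated by a large finite cost. For sets, $X\to Y$ means that $x\to y$ for all $x\in X$ and $y\in Y$. Connectivity and complements refer to the underlying graph.

A digraph is *reflexive* if every vertex has a loop, and *semicomplete* if any two distinct vertices are adjacent. It is *locally semicomplete* if all in-neighbourhoods and out-neighbourhoods induce semicomplete digraphs. A *local tournament* is a locally semicomplete digraph without 2-cycles. A digraph is *transitive* if $x\to y\to z$ with $x\ne z$ implies $x\to z$, and *quasi-transitive* if it implies that $x$ and $z$ are adjacent. An oriented graph is *round* if it has a cyclic ordering in which each vertex is immediately followed by its out-neighbours and immediately preceded by its in-neighbours.

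The digraph $Q[M_1,\dots,M_k]$ is obtained from the disjoint union of the $M_i$ by adding all arcs from $M_i$ to $M_j$ for each arc $ij$ of $Q$.

**Theorem 2.1** [1] *A quasi-transitive digraph with at least two vertices can be written, in polynomial time, as $Q[M_1,\dots,M_k]$ with $k\ge2$, where either $Q$ is semicomplete, or $Q$ is a transitive oriented graph and every $M_i$ is strong.*

An edge is *unbalanced* if its ends have different closed neighbourhoods. For part (a) below see [2, Theorems 2.2 and 2.4]. Part (b) is due to Huang [15]; see also [14].

**Theorem 2.2** *Let $U$ be a connected graph that can be oriented as a local tournament.*

*(a) $U$ has a round orientation. A round ordering of a round digraph can be found in polynomial time.*

*(b) If the complement of $U$ is connected, then any two local tournament orientations of $U$ agree on all unbalanced edges or disagree on all of them.*

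Let $\prec$ be a tournament on a fixed finite set $D$. If $x\prec y$ or $x=y$, put $x\wedge y=y\wedge x=x$ and $x\vee y=y\vee x=y$. A function $\varphi:D^k\to\mathbb Q\cup\{\infty\}$ is *submodular* if $\varphi(x\wedge y)+\varphi(x\vee y)\le\varphi(x)+\varphi(y)$, with the operations applied coordinatewise. Unary functions are submodular. So is the $\{0,\infty\}$-valued function of any relation closed under $\wedge$ and $\vee$.

**Theorem 2.3** [3, 4] *A sum of submodular functions of bounded arity, given by their tables, can be minimized in polynomial time.*

The bipartite graph $B(H)$ has a white vertex $a'$ and a black vertex $a''$ for each colour $a$, and an edge $a'b''$ for each arc $ab$. Given linear orders of the two sides, edges $a'd''$ and $b'c''$ *cross* if $a'<b'$ and $c''<d''$. The orders form a *bipartite Min-Max ordering* if $a'c''$ and $b'd''$ are edges whenever this happens. A bipartite graph has such an ordering exactly when it is a *proper interval bigraph* [10]. Whenever $B(H)$ is one, we fix such an ordering.

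**Lemma 2.4** *Let $K$ be a component of $B(H)$ with at least one edge. The neighbourhood of each vertex $x$ of $K$ is an interval $[\ell(x),r(x)]$ of the opposite side of $K$, and $\ell$ and $r$ are nondecreasing on each side.*

**Proof:** Suppose that $y$ lies between two neighbours $y_1,y_2$ of $x$. Any edge $zy$ with $z\ne x$ crosses $xy_1$ or $xy_2$, so $xy$ is an edge. If $x<z$ and $\ell(z)<\ell(x)$, then $x\ell(x)$ and $z\ell(z)$ cross, which makes $x$ adjacent to $\ell(z)$, a contradiction. The argument for $r$ is the same. ⋄

For a colour $a$, we write $N(a)=[\ell(a),r(a)]$ for the neighbourhood of $a'$.

Let $f,g$ be homomorphisms from one digraph to $H$. An arc $uv$ is *tight* if at least one of $f(u)g(v)$ and $g(u)f(v)$ is not an arc of $H$. It is *soft* if exactly one of them is not. The maps $f$ and $g$ differ at both ends of a tight arc. If $B(H)$ is a proper interval bigraph, then a tight arc satisfies $f(u)'<g(u)'$ if and only if $f(v)''<g(v)''$. We call the arc *positive* if these inequalities hold, and *negative* otherwise.

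A *frame* on a digraph $M$ is obtained by adding two *terminals*. Each terminal is either a source dominating $M$ or a sink dominated by $M$. If there is one of each kind, the source dominates the sink. Otherwise the terminals are nonadjacent. A *twist with body $M$* consists of:

- a frame on $M$;
- homomorphisms $f,g$ from the frame to $H$, both sending all arcs into the same component of $B(H)$;
- an oriented path of tight arcs between the terminals, whose first and last arcs have opposite signs.

## 3 Polynomial cases

We start with locally semicomplete inputs. Up to and including Theorem 3.8, we assume that $H$ has no invertible set. In Lemmas 3.1–3.6, all colours belong to a reflexive semicomplete set $R$. Any two of them therefore satisfy exactly one of $a\leftrightarrow b$, $a\Rightarrow b$ and $b\Rightarrow a$.

**Lemma 3.1** *(a) If two colours are both near each member of a far pair, then they are near each other.*

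*(b) There are no colours $z,z_0,\dots,z_4$ such that $z$ is near every $z_i$, and $z_i$ is far from $z_{i+1}$ for all $i$ modulo 5.*

**Proof:** (a) Otherwise there is a set $\{a,b,c,d\}$ whose only far pairs are $a,c$ and $b,d$. All its subsets are pure in it, and the path $(a,b),(b,c),(c,d),(b,a)$ shows that it is invertible.

(b) Each $\{z,z_i\}$ would be pure in $\{z,z_0,\dots,z_4\}$. The walk $(z_0,z),(z,z_1),(z_2,z),(z,z_3),(z_4,z),(z,z_0)$ would show that this set is invertible. ⋄

Reversing all pairs is an automorphism of $\Gamma(R)$ that fixes no component. We can thus give its vertices signs $\sigma(a,b)=-\sigma(b,a)\in\{1,-1\}$ such that
$$\sigma(a,b)=\sigma(c,d)\quad\text{whenever $(a,b)$ and $(c,d)$ are adjacent.}\tag{1}$$

Let $L$ be pure. If $a,b\in L$ and $a\Rightarrow b$, we call $a$ a *tail* and $b$ a *head* of $L$. By purity no colour is both, so the tails are pairwise near, and so are the heads. The remaining colours of $L$ are near all of $L$. We call them *centres*.

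**Lemma 3.2** *If a pure set has a tail, then it has a head $p$ and a tail $q$ such that $a\Rightarrow p$ for every tail $a$, and $q\Rightarrow b$ for every head $b$.*

**Proof:** Let $a\Rightarrow b$ and $\tilde a\Rightarrow\tilde b$ in the set. If neither $a\Rightarrow\tilde b$ nor $\tilde a\Rightarrow b$, then $\tilde a$ and $\tilde b$ are both near $a$ and $b$, contrary to Lemma 3.1(a). Hence the sets of heads $\{b:a\Rightarrow b\}$, for tails $a$, are nested. Take $p$ in the smallest one, and let $q$ be a tail with the largest one. ⋄

Suppose that $L$ is pure and has a centre $m$. For far $a,b\in L$, define $\sigma(a,b)=\sigma(a,m)$. If $x\in L$ is near both $a$ and $b$, then (1) gives $\sigma(a,x)=\sigma(m,b)$ and $\sigma(a,m)=\sigma(x,b)$. This applies in particular to $x=m$, so
$$\sigma(a,x)=\sigma(x,b)=\sigma(a,b).\tag{2}$$
It follows that $\sigma$ is antisymmetric on $L$. We define a tournament on $L$ by letting $a\prec b$ when $\sigma(a,b)=1$.

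**Lemma 3.3** *The colours on a directed cycle of this tournament are pairwise near.*

**Proof:** By (2) with $x=m$, two pairs $a\Rightarrow b$ in $L$ with a common tail or a common head have the same sign. By Lemma 3.2, all such pairs have the same sign $\varepsilon$. Put
$$\rho(x)=|\{z\in L:z\Rightarrow x\}|-|\{z\in L:x\Rightarrow z\}|.$$
We claim that $\rho(x)<\rho(y)$ implies $\sigma(x,y)=\varepsilon$. If $x$ and $y$ are far, then $x\Rightarrow y$ and the claim holds. If they are near, then some $z\in L$ satisfies $x\Rightarrow z\leftrightarrow y$ or $x\leftrightarrow z\Rightarrow y$, and the claim follows from (2).

Hence $\rho$ is monotone along $\prec$, and so it is constant on a directed cycle. But far colours have values of opposite signs. ⋄

Let $B(L_1,L_2)$ be the bipartite graph on disjoint copies of $L_1$ and $L_2$ in which $x\in L_1$ is adjacent to $y\in L_2$ when $x\to y$.

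**Lemma 3.4** *Let $L_1,L_2$ be pure sets with centres $m_1,m_2$. The edge set of each component of $B(L_1,L_2)$ is closed under $\wedge$ and $\vee$.*

**Proof:** Let $ac$ and $bd$ be edges of one component, with $a,b\in L_1$. It suffices to show that $\sigma(a,b)=\sigma(c,d)$ whenever $ad$ is not an edge. A non-edge $xy$ means that $y\Rightarrow x$, so purity gives:
$$\text{if $xy$ is a non-edge, then every edge at $x$ or at $y$ joins near colours.}\tag{3}$$
We also use the symmetry that reverses all arcs of $H$ and exchanges $L_1$ with $L_2$.

**Case 1.** $bc$ is an edge.

By (3), $a\leftrightarrow c$ and $b\leftrightarrow d$. Suppose that $a$ and $b$ are far. Then $m_1\to c$. This follows from Lemma 3.1(a) if $b\leftrightarrow c$, and from purity if $b\Rightarrow c$. If $m_1\to d$, replace $b$ by $m_1$. Otherwise replace $a$ by $m_1$. We are still in Case 1, and by (2) the sign $\sigma(a,b)$ has not changed.

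So we may assume that $a\leftrightarrow b$ and, by symmetry, that $c\leftrightarrow d$. Now (1) applies.

**Case 2.** $bc$ is not an edge.

A shortest path between $\{a,c\}$ and $\{b,d\}$ extends to an induced path with end edges $ac$ and $bd$. Apply Case 1 to every four consecutive vertices. It shows that all pairs at distance two, read along the path, have the same sign, say $1$. By symmetry, it remains to prove that $\sigma(x_0,x_k)=1$ for each subpath $x_0y_1x_1\dots y_kx_k$ with $x_i\in L_1$.

Suppose not. Then $k\ge2$, and the $x_i$ are pairwise near by Lemma 3.3. By (3), $y_i$ is near $x_{i-1}$ and $x_i$, and it is far from the other $x_j$. If $y_i\leftrightarrow y_j$ with $i<j$, then the far colours $y_i,x_j$ are both near the far colours $x_{i-1},y_j$, contrary to Lemma 3.1(a). So the $y_i$ are pairwise far. A pure set has no three pairwise far colours, and hence $k=2$.

Both $x_1$ and $m_2$ are near $y_1$ and $y_2$, so $x_1\leftrightarrow m_2$. If $m_2\leftrightarrow x_2$, then (1) gives $\sigma(x_0,x_2)=\sigma(y_1,m_2)$. If $m_2\leftrightarrow x_0$, it gives $\sigma(x_0,x_2)=\sigma(m_2,y_2)$. By (2), both right-hand sides equal $\sigma(y_1,y_2)=1$. Therefore $m_2$ is far from $x_0$ and $x_2$. Now $z=x_1$ and the sequence $x_0,m_2,x_2,y_1,y_2$ contradict Lemma 3.1(b). ⋄

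To use Lemma 3.4, we must give every list a centre and choose a component for every arc. The next two lemmas do this with polynomially many trials.

**Lemma 3.5** *A semicomplete digraph on at most $k$ vertices has a family of at most $\kappa(k)=2^{O(\log^2k)}$ vertex sets with the following property. Whenever $A,B$ are disjoint and no arc goes from $B$ to $A$, some member contains $A$ and avoids $B$.*

**Proof:** Assume that there are $k$ vertices. If some $v\in A$ has in-degree at least $(k-1)/2$, put $v$ and its in-neighbours into the set and recurse on the rest. If some $v\in B$ has out-degree at least $(k-1)/2$, leave out $v$ and its out-neighbours and recurse. Otherwise take all vertices of in-degree less than $(k-1)/2$. Counting the possible outcomes gives $\kappa(k)\le1+2k\,\kappa(\lfloor(k-1)/2\rfloor)$. ⋄

Suppose that $V(G)$ is partitioned into $V_1$ and $V_2$, and each $V_j$ into *blocks*, so that $X\to Y$ or $Y\to X$ for any two distinct blocks of the same $V_j$. A homomorphism from an induced subdigraph of $G$ is *tame* if any two colours used on the same block are near.

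**Lemma 3.6** *Let $G$ be as above, with pure lists. In polynomial time we can either find a list homomorphism that costs no more than any tame list homomorphism, or conclude that no tame one exists.*

**Proof:** **Step 1: centres.** Discard any instance with an empty list. Suppose that the list of some $v\in V_j$ has no centre, and take $p,q$ from Lemma 3.2. Create two instances:

- In the first, delete $p$ from the lists in the block of $v$ and from the lists of all in-neighbours of $v$.
- In the second, delete $q$ from the lists in the block of $v$ and from the lists of all out-neighbours of $v$.

A tame list homomorphism survives in the first instance if it gives $v$ a tail, and in the second if it gives $v$ a head.

Let $n_j(p,q)$ be the number of vertices of $V_j$ whose lists contain both $p$ and $q$. Each such vertex keeps both colours in at most one of the new instances, and $v$ does so in neither. Consider the product of the numbers $1+n_j(p,q)$ over all $j$ and all pairs $q\Rightarrow p$. Its two new values add up to at most its old value. Hence repeated branching ends with at most $(n+1)^{2h^2}$ instances, in which every list has a centre. We treat each of them separately.

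**Step 2: components.** A *coordinate* is a pair $(uv,C)$, where $uv$ is an arc of $G$ and $C$ is a component of $B(L(u),L(v))$. A list homomorphism $g$ gives this coordinate the value 1 if $g(u)g(v)$ is an edge of $C$, and 0 otherwise.

Call two list homomorphisms *close* if they give near colours to each vertex. Close homomorphisms agree on every coordinate. Otherwise there are edges $ac$ and $bd$ in different components with $a\leftrightarrow b$ and $c\leftrightarrow d$. Then $a,d$ and $b,c$ are far pairs, while $a\leftrightarrow c$ and $b\leftrightarrow d$ by (3). This contradicts Lemma 3.1(a).

Take any $\delta$ coordinates, and let $W$ be the set of the at most $2\delta$ ends of their arcs. For each $j$, the blocks of $V_j$ that meet $W$ form a semicomplete digraph. Fix a family for it as in Lemma 3.5.

Let $g$ be a tame list homomorphism of $G[W]$, and let $a\Rightarrow b$. No block uses both $a$ and $b$, and no block using $b$ dominates a block using $a$. For each $j$ and each such pair, record a member of the family that contains the blocks using $a$ and avoids those using $b$. Two homomorphisms with the same record are close. So tame list homomorphisms of $G[W]$ produce at most $\kappa(2\delta)^{2h^2}$ patterns on our coordinates. Fix $\delta$, depending only on $h$, so that this number is less than $2^\delta$.

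Order the coordinates. Call a 0/1 vector on an initial segment *plausible* if its restriction to any set of at most $\delta$ coordinates is produced by a tame list homomorphism of the corresponding $G[W]$. This can be tested in polynomial time. The plausible vectors of length $N$ realize fewer than $2^\delta$ patterns on any $\delta$ coordinates. By the Sauer–Shelah lemma, there are at most $\sum_{i<\delta}\binom Ni$ of them. Prefixes of plausible vectors are plausible, so we can list them all in polynomial time by adding one coordinate at a time.

**Step 3: optimization.** Consider each plausible vector of full length that selects exactly one component for every arc. Minimize the cost over the list homomorphisms that send each arc into its selected component. By Lemma 3.4, Theorem 2.3 applies. For its domain we take the disjoint union of the pure sets with centres, extending their tournaments arbitrarily.

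Return the best solution found. Every tame list homomorphism of $G$ is feasible in one of these problems. ⋄

**Lemma 3.7** *Let $V(G)$ be partitioned into parts, and each part into one or two blocks. Assume that vertices in different parts are adjacent, and that the vertices of a block have the same in-neighbours and the same out-neighbours outside their part. Assume also that, for every part and every assignment of a list to each of its blocks, a cheapest list homomorphism of that part is known if one exists. Then MinHOM($H$) can be solved for $G$ in polynomial time.*

**Proof:** Let $f$ be optimal. For far colours $a,b$, possibly equal, at most one part has a block on which $f$ uses both. Mark each such part. For each colour used by $f$, also mark one part on which it is used. At most $h^2+h$ parts are marked.

Let $R$ be the set of colours used on unmarked parts. Each of them also occurs on a marked part, so $R$ is reflexive and semicomplete.

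We try all choices for the marked parts, for the images $\Lambda(X)$ of their blocks, and for a reflexive semicomplete set $R\subseteq\bigcup_X\Lambda(X)$. We require $\Lambda(X)\to\Lambda(Y)$ whenever $X\to Y$ are blocks of different marked parts. Colour each marked part optimally with the lists $\Lambda(X)$.

Give each remaining vertex $v$ the list $L(v)$ of those $a\in R$ such that, for all marked blocks $X$,
$$X\to v\text{ implies }\Lambda(X)\to a,\qquad v\to X\text{ implies }a\to\Lambda(X).$$
Every $c\in R$ lies in some $\Lambda(X)$, so $c\to L(v)$ or $L(v)\to c$. Thus $L(v)$ is pure.

Apply Lemma 3.6 to the unmarked parts, placing the blocks of each part in different sets $V_j$. Any solution it returns completes a homomorphism of $G$. For the correct choices, $f$ restricts to a tame list homomorphism of the unmarked parts, so the result is optimal. ⋄

**Theorem 3.8** *If $H$ has no invertible set, then MinHOM($H$) is polynomial-time solvable for locally semicomplete inputs.*

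**Proof:** Semicomplete inputs are covered by Lemma 3.7, with one vertex in each part. Let $G$ be any other connected locally semicomplete digraph.

**Case 1.** The complement of $G$ is connected.

Group the vertices by their closed neighbourhoods in the underlying graph $U$. By Theorem 2.2(a), the graph induced by one vertex from each group has a round orientation $Q$. Substituting tournaments for its vertices gives a local tournament orientation of $U$. Deleting one arc from each 2-cycle of $G$ gives another. Local semicompleteness implies that no unbalanced edge is a 2-cycle of $G$. By Theorem 2.2(b), after reversing $Q$ if necessary, we have $G=Q[S_1,\dots,S_k]$ with every $S_i$ semicomplete. Number the $S_i$ in round order.

We must choose sets of colours $X_i$ with $X_i\to X_j$ for all arcs $ij$ of $Q$. The cost of $X_i$ is that of a cheapest homomorphism from $S_i$ to $H[X_i]$, which we can compute.

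For $j>i$, the in-neighbours of $j$ in $\{1,\dots,i\}$ form a final segment, and its out-neighbours there form an initial segment. So the effect of $X_1,\dots,X_i$ on later choices is determined by the first and last index at which each colour occurs. Dynamic programming over these $n^{O(h)}$ states solves the problem.

**Case 2.** The complement of $G$ is disconnected.

Take its components as parts. If $x,y$ are nonadjacent vertices of a part and $v$ lies outside that part, then local semicompleteness forces $x\Rightarrow v\Rightarrow y$ or $y\Rightarrow v\Rightarrow x$. Hence the complement of a nontrivial part is bipartite, and its two sides are blocks as required in Lemma 3.7.

A part either falls under Case 1 or has semicomplete connected components. So we can solve the problem on each part, and Lemma 3.7 applies. ⋄

We turn to transitive and quasi-transitive inputs. For the rest of this section, $B(H)$ is a proper interval bigraph, and we use Lemma 2.4 freely.

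**Lemma 3.9** *The following are equivalent: $H$ has an obstruction; $H$ has a twist with a one-vertex body; $H$ has a twist with a transitive body.*

**Proof:** Tight arcs with a common tail or a common head have the same sign. So the path of a twist contains arcs $uv$ and $vw$ of opposite signs, with $u\ne w$. If the body is transitive, then so is the frame, and the arcs $uv,vw,uw$ give a twist with body $v$.

Such a twist is a pair of images $(a,x,c)$ and $(b,y,d)$ of the transitive triangle $uvw$. By exchanging them, and reversing the ordering if necessary, we may assume that $a\not\to y$ and $y''<x''$. Then $b'<a'$, $x'<y'$ and $c''<d''$. The edges $a'c''$ and $b'd''$ cross, so $\{a,b\}\to\{c,d\}$. The interval $N(a)$ contains $x''$ and $c''$ but not $y''$, so $y''<c''$.

If $y\not\to c$, then $\ell(y)>c''>y''$, and (i) holds. Otherwise $x\not\to d$. Then $r(x)<d''\le r(b)$, so $x'<b'$. Thus $\ell(x)\le\ell(b)\le y''<c''\le r(x)$, and (ii) holds.

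Conversely, take an obstruction. The triples $(a,x,c)$ and $(b,y,d)$ map the transitive triangle into one component of $B(H)$, and they make $uv$ and $vw$ tight. We may assume that $y''<x''$, and we must show that $x'<y'$. As above, $y''$ precedes $c''$ and $d''$.

In case (i), $\ell(y)>y''\ge\ell(b)$, so $r(y)\ge r(b)\ge c''$. Since $y\not\to c$, we get $\ell(y)>c''\ge\ell(x)$. In case (ii), $N(x)$ contains $y''$ but not $d''$, so $r(x)<d''\le r(y)$. In both cases $x'<y'$. ⋄

The two orders of $B(H)$ may disagree even when there is no twist, so we cannot merge them as is done in [8]. Instead, our algorithm uses intervals as its variables.

Fix a component $K$ of $B(H)$. Let $\mathcal I$ consist of the nonempty intersections of one or more sets $N(a)$ with $a'\in K$. These are the nonempty intervals $[\ell(b),r(a)]$ with $a'\le b'$ in $K$.

For nonempty intervals $I,\tilde I$, let $I\wedge\tilde I$ have the smaller left end and the smaller right end. Let $I\vee\tilde I$ have the two larger ends. The family $\mathcal I$ is closed under both operations. Both $I\wedge\tilde I$ and $I\vee\tilde I$ contain $I\cap\tilde I$ and are contained in $I\cup\tilde I$. Moreover,
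$$J\subseteq I\text{ and }\tilde J\subseteq\tilde I\quad\text{imply}\quad J\wedge\tilde J\subseteq I\wedge\tilde I\text{ and }J\vee\tilde J\subseteq I\vee\tilde I.\tag{4}$$

Let $M$ be a digraph with costs. For $I,J\in\mathcal I$ with $J\subseteq I$, let $\varphi_M(I,J)$ be the least cost of a homomorphism $f$ of $M$ such that
$$f(v)''\in I\quad\text{and}\quad J\subseteq N(f(v))\qquad\text{for all }v.$$
Define $\varphi_M^-(I)$ using only the first condition, and $\varphi_M^+(J)$ using only the second. We regard all three as functions of the endpoints of the intervals, with value $\infty$ wherever they are undefined.

**Lemma 3.10** *If $M$ is not the body of a twist, then $\varphi_M$, $\varphi^-_M$ and $\varphi^+_M$ are submodular.*

**Proof:** We treat $\varphi_M$. For the other two functions, omit the clauses about the missing interval. Let $f$ attain $\varphi_M(I,J)$ and let $g$ attain $\varphi_M(\tilde I,\tilde J)$. Call $v$ *low* if at least one of the following holds:

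(α) $f(v)''<g(v)''$, and these two vertices do not both lie in $I\cap\tilde I$;

(β) $f(v)'<g(v)'$, and $J\cup\tilde J\not\subseteq N(f(v))\cap N(g(v))$.

Define *high* in the same way, with the inequalities reversed.

In case (α), the definition of $\mathcal I$ gives colours $a,b$ with $I\subseteq N(a)$ and $\tilde I\subseteq N(b)$ such that $a\not\to g(v)$ or $b\not\to f(v)$. Add a source dominating $M$, and let $f,g$ colour it $a,b$. Its arc to $v$ is tight and positive.

In case (β), there are $c''\in J$ and $d''\in\tilde J$ with $g(v)\not\to c$ or $f(v)\not\to d$. Add a sink dominated by $M$, and let $f,g$ colour it $c,d$. Its arc from $v$ is tight and positive.

In the same way, a high vertex yields a terminal with a negative arc. Since $J\subseteq I$ and $\tilde J\subseteq\tilde I$, both maps also preserve an arc from such a source to such a sink. In a frame built from these terminals, every arc shares its head or its tail with an arc between a terminal and $M$, so all arcs are sent into $K$.

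Now consider the components of the spanning subdigraph of $M$ formed by the tight arcs. As there is no twist, no component contains both a low and a high vertex, equal or not. Let $f_0$ agree with $f$ on the components that contain a low vertex, and with $g$ on the others. Let $f_1$ make the opposite choices. Arcs between components are not tight, so $f_0$ and $f_1$ are homomorphisms. Their total cost is that of $f$ and $g$.

For each $v$, either $f_0(v)''\le f_1(v)''$, or both vertices lie in $I\cap\tilde I$. In either case $f_0(v)''\in I\wedge\tilde I$ and $f_1(v)''\in I\vee\tilde I$.

Likewise, either $f_0(v)'\le f_1(v)'$, or both neighbourhoods contain $J\cup\tilde J$. Using (4) in the first case, we get $J\wedge\tilde J\subseteq N(f_0(v))$ and $J\vee\tilde J\subseteq N(f_1(v))$.

Finally, (4) preserves the requirement $J\subseteq I$. So $f_0$ is feasible for the meet and $f_1$ for the join. ⋄

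The *table* of a digraph $M$ with costs gives, for each set $S$ of colours, a cheapest homomorphism from $M$ to $H[S]$ if one exists.

**Lemma 3.11** *Let $G=T[M_1,\dots,M_k]$, where $T$ is a transitive oriented graph and no $M_i$ is the body of a twist. Given the tables of the $M_i$, we can solve MinHOM($H$) for $G$ in polynomial time.*

**Proof:** We may assume that $T$ is connected and $k\ge2$. For an arc $ij$ of $T$, a homomorphism sends all arcs from $M_i$ to $M_j$ into one component of $B(H)$. Arcs of $T$ with a common tail or a common head give the same component. So do arcs $ij$ and $jl$, because $il$ is an arc. Hence a single component $K$ serves for all arcs of $T$. We try every $K$.

Introduce a variable $I_i\in\mathcal I$ for each non-source $i$ of $T$, and a variable $J_i\in\mathcal I$ for each non-sink. Require $I_j\subseteq J_i$ for every arc $ij$. Minimize the sum of the terms $\varphi^+_{M_i}(J_i)$ for sources, $\varphi^-_{M_i}(I_i)$ for sinks, and $\varphi_{M_i}(I_i,J_i)$ for the other vertices. These terms can be read from the tables. By (4), Lemma 3.10 and Theorem 2.3, the minimum can be found in polynomial time.

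A solution of finite value gives a homomorphism $f$ of that cost. Indeed, if $ij$ is an arc, $u\in M_i$ and $v\in M_j$, then $f(v)''\in I_j\subseteq J_i\subseteq N(f(u))$.

Conversely, let $f$ be a homomorphism that uses $K$. Let $I_j$ be the intersection of the sets $N(f(u))$ over all $u\in M_i$ with $i\to j$. Define $J_j$ in the same way, also allowing $i=j$. By transitivity these sets are nonempty and satisfy all the inclusions. Their value is at most the cost of $f$. ⋄

**Lemma 3.12** *If $H$ is loopless and has no obstruction, then no twist has a strong body.*

**Proof:** Suppose that $f,g$ give a twist with a strong body $M$. By Lemma 3.9, $M$ has at least two vertices. Put $X=f(M)$ and $Y=g(M)$. Every colour of $X$ has an in-neighbour and an out-neighbour in $X$, and the same holds for $Y$. So both copies of each of these colours lie in the component of the twist.

We show that a positive arc between a terminal and $M$ implies
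$$\max X'<\max Y'\quad\text{and}\quad\max X''<\max Y''.\tag{5}$$
By exchanging $f$ and $g$, a negative arc then implies the reverse inequalities, which is a contradiction.

Statement (5) is unchanged when all arcs are reversed, so we may assume that the terminal is a source. Let $z,w$ be its colours under $f,g$. Then $z'<w'$, $z\to X$ and $w\to Y$.

Call a colour $x\in X\cup Y$ *forward* if $x''<\ell(x)$, and *backward* if $x''>r(x)$. As there are no loops, one of the two holds. The colour $x_1\in X$ with the least black copy is forward. The colour $y_2\in Y$ with the greatest black copy is backward. Tightness gives $x_1''<\ell(w)$ or $y_2''>r(z)$.

*Claim.* Let $x\in X$ be forward and $y\in Y$ backward. If $x''<\ell(w)$ or $y''>r(z)$, then $\ell(x)\le\ell(w)$ and $r(y)\ge r(z)$.

To prove this, note that $\ell(z)\le x''<\ell(x)$. Hence $z'<x'$ and $r(z)\le r(x)$. Similarly $\ell(y)\le\ell(w)$. If $x'\le y'$, the claim follows by monotonicity.

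Suppose that $y'<x'$, and put $c''=r(z)$ and $d''=\ell(w)$. Since $x$ has an out-neighbour in $X$, we have $\ell(x)\le c''\le r(x)$. Thus $x\to c$, and similarly $y\to d$. So $(z,x,c)$ and $(w,y,d)$ are images of the transitive triangle, and its first arc is tight and positive. If its second arc were tight, it would be negative, contrary to Lemma 3.9. Therefore $x\to d$ and $y\to c$, which proves the claim.

Applied to $x_1$ and $y_2$, the claim gives $y_2''>r(y_2)\ge r(z)\ge\max X''$. This is the second inequality of (5).

Now let $x\in X$ have the greatest white copy. Then $x'\ge x_1'>z'$, so $r(x)\ge r(z)\ge x''$ and $x$ is forward. Since $y_2''>r(z)$, the claim applies to $x$ and $y_2$. The colour $y_1\in Y$ with the least black copy is forward, so
$$\ell(x)\le\ell(w)\le y_1''<\ell(y_1).$$
Hence $x'<y_1'$, which gives the first inequality of (5). ⋄

**Theorem 3.13** *The polynomial-time assertions of Theorems 1.2 and 1.3 hold.*

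**Proof:** A transitive input has the form $T[M_1,\dots,M_k]$, where $T$ is a transitive oriented graph and the $M_i$ are complete digraphs. To find the table of a complete digraph, try every set of colours whose distinct members are near. Try every placement of its loopless colours, each of which can be used at most once. Give each other vertex its cheapest looped colour from the set. Lemmas 3.9 and 3.11 now settle transitive inputs.

For quasi-transitive inputs, we know that $H$ has no invertible set and no twist with a strong quasi-transitive body. In Theorem 1.3 this is assumed. In Theorem 1.2 it follows from the absence of loops and from Lemma 3.12.

Decompose the input recursively by Theorem 2.1, and compute the tables of the $O(n)$ resulting digraphs from the bottom up. For a transitive quotient use Lemma 3.11. For a semicomplete quotient use Lemma 3.7, with one block in each part. To obtain the entry for a set $S$, forbid the colours outside $S$. This requires only entries that have already been computed for the constituent digraphs. ⋄

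## 4 NP-Hardness

Both of our new reductions use the same construction. A *gadget* is a digraph $Q$ with homomorphisms $f,g$ to $H$ and vertices $p,q$ such that:

- $f(p)=g(q)$ and $g(p)=f(q)$;
- the tight arcs form a connected spanning subdigraph;
- some soft arc $e$ is a bridge of $Q$ separating $p$ from $q$.

For a graph $F$ without isolated vertices, form $Q(F)$ by replacing each edge with a copy of $Q$, identifying $p$ and $q$ with its ends. Give each copy of a vertex $v$ the list $\{f(v),g(v)\}$.

**Lemma 4.1** *For a fixed gadget $Q$, it is NP-hard to find a cheapest list homomorphism of $Q(F)$, given $F$ and the costs.*

**Proof:** Within one copy of $Q$, put $\xi(v)=0$ if $v$ receives $f(v)$, and $\xi(v)=1$ if it receives $g(v)$. A tight arc $uv$ forces one of the differences $\xi(u)-\xi(v)$ and $\xi(v)-\xi(u)$ to be nonnegative. For each tight arc other than $e$, add that difference, multiplied by $|V(F)|+1$, to the cost. This penalty is a sum of vertex costs. It vanishes exactly when $\xi$ is constant on each side of $e$.

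The four such assignments respect all arcs other than $e$. The arc $e$ excludes exactly one of them, and in that one $p$ and $q$ receive the same colour $a$. Charge 1 for each vertex of $F$ that is not coloured $a$. The optimum is then the minimum size of a vertex cover of $F$. ⋄

**Lemma 4.2** *If $H$ has an invertible set $R$, then MinHOM($H$) is NP-hard for tournaments.*

**Proof:** We first find a path $(a_0,b_0),\dots,(a_k,b_k)=(b_0,a_0)$ in $\Gamma(R_0)$, for some $R_0\subseteq R$, with two properties:

- Exactly one of the pairs $a_0,b_1$ and $b_0,a_1$ is far.
- The sets $P_i=\{a_i,b_i\}$ satisfy $P_i\to P_j$ or $P_j\to P_i$ for all $i,j$.

**Case 1.** $R$ contains four colours with $a\Rightarrow c$, $b\Rightarrow d$ and no other far pair among them.

Take the path $(a,b),(b,c),(c,d),(b,a)$. Each of the sets $\{a,b\},\{b,c\},\{c,d\}$ dominates itself and the later ones, so both properties hold.

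**Case 2.** There are no such four colours.

Take any path that witnesses the invertibility of $R$. The first property holds, since otherwise we would be in Case 1.

If the second property fails, there are $a,b\in P_i$ and $c,d\in P_j$ with $a\Rightarrow c$ and $d\Rightarrow b$. Purity gives $a\ne b$ and $c\ne d$. It also excludes $a\Rightarrow d\Rightarrow b$ and $d\Rightarrow a\Rightarrow c$, so $a\leftrightarrow d$. Similarly $b\leftrightarrow c$. This again puts us in Case 1.

Now take a path $v_0\dots v_k$, with $f(v_i)=a_i$ and $g(v_i)=b_i$. These maps are homomorphisms for every orientation of the path. Each edge has a far cross pair, so we can orient it to be tight. The first arc is then soft, and we have a gadget $Q$.

By the second property, any two nonadjacent vertices of $Q(F)$ can be joined by an arc that excludes no choice from their lists. This completes $Q(F)$ to a tournament with the same list homomorphisms, and Lemma 4.1 applies. ⋄

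The next lemma is the usual reduction from $B(H)$; compare [8, Proposition 4.1].

**Lemma 4.3** *If $B(H)$ is not a proper interval bigraph, then MinHOM($H$) is NP-hard for inputs in which every vertex is a source or a sink.*

**Proof:** MinHOM($B(H)$) is NP-hard by [10], and we may assume that its input is connected and bipartite. Try both choices for the side that is sent to white vertices. Orienting all edges away from that side gives an equivalent instance of MinHOM($H$). ⋄

**Lemma 4.4** *Let $B(H)$ be a proper interval bigraph. If $H$ has a twist with a quasi-transitive body, then MinHOM($H$) is NP-hard for quasi-transitive inputs. If the body is a single vertex, then it is NP-hard for transitive oriented graphs with no directed path on four vertices.*

**Proof:** Delete the vertices of the body that are not on the tight path. Let $K$ be the component of $B(H)$ used by the twist. Let $s$ be the terminal at the positive end of the path, and let $t$ be the other terminal.

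Call a pair $(x,y)$ on one side of $K$ *increasing* if $x<y$ and their neighbourhoods differ. Call pairs $(x,y)$ and $(\tilde x,\tilde y)$ on opposite sides *linked* if $x\tilde x$ and $y\tilde y$ are edges, but $x\tilde y$ and $y\tilde x$ are not both edges. A pair linked to an increasing pair is increasing.

We claim that any two increasing pairs are joined by a sequence of linked pairs. An increasing pair $(x,y)$ is linked to $(\ell(x),r(y))$, since otherwise both neighbourhoods would equal $[\ell(x),r(y)]$. Also $\ell(\ell(x))\le x$. If equality holds, then by monotonicity no edge leaves the set of vertices from $x$ onwards and from $\ell(x)$ onwards. Since $K$ is connected, $x$ is then first on its side. The analogous statement holds for $r$. So iteration leads from every increasing pair to the pair of the first and last white vertices of $K$. This proves the claim.

As $K$ is connected and is not complete bipartite, it contains an induced path on four vertices. This gives linked increasing pairs $(a',b')$ and $(c'',d'')$ with exactly one cross edge missing.

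Associate with each terminal the white copies of its $f$-colour and $g$-colour if it is a source, and the black copies if it is a sink. The pair of $s$ is increasing, and so is the reverse of the pair of $t$. By the claim, there is a linked sequence that begins with $(a',b'),(c'',d'')$ and ends at the pair of $s$. There is another from the pair of $t$ to $(b',a')$.

Turn these sequences into oriented paths, with a source for each white pair and a sink for each black pair. Attach them to the frame at $s$ and $t$, and extend $f,g$ according to the pairs. Let $p$ be the first vertex of the first path and $q$ the last vertex of the second. The arc at $p$ is a soft bridge, so we obtain a gadget $Q$ in which $p$ and $q$ are sources.

In $Q(F)$, every vertex outside the copies of the body is a source or a sink. So every directed path on three vertices lies in one copy of the frame, and the frame is quasi-transitive. If the body is one vertex, the frame is a transitive triangle. In that case $Q(F)$ is a transitive oriented graph with no directed path on four vertices. Lemma 4.1 completes the proof. ⋄

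Theorem 1.1 follows from Theorem 3.8 and Lemma 4.2. Theorem 1.2 follows from Theorem 3.13 and Lemmas 3.9, 4.3 and 4.4. Since tournaments are quasi-transitive, Theorem 1.3 follows from Theorem 3.13 and Lemmas 4.2–4.4.

We end with the example promised in the introduction.

**Proposition 4.5** *There is a digraph $H$ on six vertices, some of them with loops, for which MinHOM($H$) is polynomial-time solvable for locally semicomplete inputs and for transitive inputs, but NP-hard for quasi-transitive inputs.*

**Proof:** Let the arcs be
$$1\to\{1,2\},\quad 2\to4,\quad\{3,4\}\to\{1,2,3,4\},\quad5\to\{1,2,3\},\quad6\to\{2,3,4\}.$$
The white order $1,5,3,4,6,2$ and the natural black order form a bipartite Min-Max ordering. The only distinct near colours with loops are 3 and 4. So no graph $\Gamma(R)$ has an edge, and there is no invertible set.

In a twist with a one-vertex body, the two colours of the body lie in $\{1,2,3,4\}$ and are ordered differently on the two sides. Hence they are 2 and one of $3,4$. The triple through 2 starts in $\{3,4,6\}$ and ends at 4. For the first arc to be tight, the other triple must be $(2,4,4)$. But then the second arc is not tight. So there is no obstruction.

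Finally, take the directed triangle $uvw$ as a body, with two source terminals $s,t$. On $(s,u,v,w,t)$, put $f=(3,1,2,4,3)$ and $g=(6,3,3,3,5)$. The arcs $su,uv,vw,tw$ are tight, $su$ is positive and $tw$ is negative. This is a twist with a quasi-transitive body. ⋄

## References

[1] J. Bang-Jensen and J. Huang, Quasi-transitive digraphs. *J. Graph Theory* 20 (1995), 141–161.

[2] J. Bang-Jensen, J. Huang and X. Zhu, Completing orientations of partially oriented graphs. arXiv:1509.01301.

[3] D. Cohen, M. Cooper and P. Jeavons, Generalising submodularity and Horn clauses: tractable optimization problems defined by tournament pair multimorphisms. *Theoret. Comput. Sci.* 401 (2008), 36–51.

[4] D. Cohen, M. Cooper, P. Jeavons and A. Krokhin, The complexity of soft constraint satisfaction. *Artificial Intelligence* 170 (2006), 983–1016.

[5] T. Feder and P. Hell, Full constraint satisfaction problems. *SIAM J. Comput.* 36 (2006), 230–246.

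[6] T. Feder, P. Hell, S. Klein and R. Motwani, List partitions. *SIAM J. Discrete Math.* 16 (2003), 449–478.

[7] A. Göbel, L.A. Goldberg, C. McQuillan, D. Richerby and T. Yamakami, Counting list matrix partitions of graphs. *SIAM J. Comput.* 44 (2015), 1089–1118.

[8] A. Gupta, G. Gutin, M. Karimi, E.J. Kim and A. Rafiey, Minimum cost homomorphisms to locally semicomplete and quasi-transitive digraphs. arXiv:0712.0804.

[9] A. Gupta, P. Hell, M. Karimi and A. Rafiey, Minimum cost homomorphisms to reflexive digraphs. arXiv:0708.2514.

[10] G. Gutin, P. Hell, A. Rafiey and A. Yeo, A dichotomy for minimum cost graph homomorphisms. *European J. Combin.* 29 (2008), 900–911.

[11] G. Gutin, A. Rafiey and A. Yeo, Minimum cost and list homomorphisms to semicomplete digraphs. arXiv:cs/0507017.

[12] G. Gutin, A. Rafiey, A. Yeo and M. Tso, Level of repair analysis and minimum cost homomorphisms of graphs. *Discrete Appl. Math.* 154 (2006), 881–889.

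[13] P. Hell and A. Rafiey, The dichotomy of minimum cost homomorphism problems for digraphs. *SIAM J. Discrete Math.* 26 (2012), 1597–1608.

[14] K. Hsu and J. Huang, Obstructions for local tournament orientation completions. arXiv:2102.11475.

[15] J. Huang, On the structure of local tournaments. *J. Combin. Theory Ser. B* 63 (1995), 200–221.

[16] E.J. Kim and G. Gutin, Complexity of the minimum cost homomorphism problem for semicomplete digraphs with possible loops. arXiv:0708.2545.

[17] V. Kolmogorov, M. Rolínek and R. Takhanov, Effectiveness of structural restrictions for hybrid CSPs. arXiv:1504.07067.

[18] V. Kolmogorov and S. Živný, The complexity of conservative valued CSPs. arXiv:1110.2809.

[19] N. Sauer, On the density of families of sets. *J. Combin. Theory Ser. A* 13 (1972), 145–147.

[20] R. Takhanov, A dichotomy theorem for general minimum cost homomorphism problem. arXiv:0708.3226.

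[21] M. Yannakakis, Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43 (1991), 441–466.
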